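# Convex Integration for a Quadrotor UAV Shaping a Multi-Link Cable That Can Only Pull

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which motions a single quadrotor can impose on a cable of $n$ serial links with arbitrary point masses, when its inputs are not limited in size and self-contact is ignored. If the links and the thrust may act with either sign, every continuous path of configurations can be followed with arbitrary accuracy, between exactly prescribed states.

The main result concerns a cable that can only pull. Suppose that the links have equal length $l$, and that the desired positions of neighboring masses are at most $\theta l$ apart, with $\theta<1/3$. Then every continuous periodic desired motion is followed within $100\,l\,(1-3\theta)^{-3/2}$, by every mass at every instant, while the thrust and all tensions stay strictly positive. The bound is independent of $n$, of the masses and of the speed of the motion, and its order in $l$ is optimal. The motion can be made locally exponentially stable by feedback.

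In particular, a finely divided cable can be held indefinitely along a horizontal or upright segment shorter than a third of its length, although no link is ever compressed.

## 1. Introduction

A cable hanging from a quadrotor unmanned aerial vehicle (UAV) is a simple aerial manipulator. Near obstacles, its whole shape matters as much as the position of its payload. Goodarzi, Lee and Lee [1], building on [2], modeled the cable by an arbitrary number $n$ of links and stabilized the hanging equilibrium locally. Their motivation was transportation in which the cable deforms strongly. This raises a basic question. The system has four inputs and $2n+6$ degrees of freedom. Which deformations can be commanded at all?

Later work has concentrated on dynamically feasible references. The model is differentially flat [3, 4], and feasible trajectories can be tracked locally [4]. For continuum cables, there are motion planning and stabilization results for linearized equations [5, 6], and numerical methods for shape control [7, 8]. However, these results do not say which shapes are attainable. Flatness suggests that few are, since the path of the payload determines the motion of every link of a taut cable.

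Oscillatory inputs can enlarge the set of attainable motions. Vibrating the support stabilizes an inverted chain of rods [9], and it stabilizes other non-equilibrium configurations of mechanical systems [10]. There are also general criteria for tracking arbitrary curves with underactuated systems [11, Thm. 12.26], [12]. None of these restricts the sign of the constraint forces. A cable imposes $n$ inequalities, one for each tension, and these depend on the input instantaneously. Under these inequalities, tracking with arbitrary accuracy is impossible (Proposition 3).

This paper shows that, for a cable with enough spare length, the obstruction acts only at the scale of the links. Any continuous periodic motion of a curve that uses less than a third of the available length, at every point, can be followed with an error proportional to the length of one link. All tensions remain positive. Thus a finely divided cable that can only pull can be positioned like a fully actuated arm.

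The construction is a convex integration scheme in the sense of Nash [13] and Gromov [14]. We borrow from them the use of short maps and of fast loops with a prescribed average. The new ingredients are oscillations that leave all lower tensions almost unchanged, and an inequality for three consecutive links that prevents errors from accumulating along the cable. The results are existence theorems, and the inputs they produce are very large.

Section 2 presents the model. Section 3 treats links that may push, and Section 4 contains the main result. An example follows in Section 5, and all proofs are in the Appendix.

## 2. Dynamic Model of a Quadrotor with a Multi-Link Cable

### 2.1 Equations of Motion

Gravity points along $e_3$. The quadrotor has mass $m_0$, position $x_0$, attitude $R\in\mathsf{SO}(3)$, angular velocity $\Omega$ and inertia matrix $J$. Its inputs are the thrust $f\in\mathbb R$ and the moment $M\in\mathbb R^3$. Link $j$ has length $l_j$ and direction $q_j\in\mathsf S^2$, and it carries a mass $m_j>0$ at $x_j=x_{j-1}+l_jq_j$. The payload is $m_n$. The configuration manifold is $Q=\mathbb R^3\times\mathsf{SO}(3)\times(\mathsf S^2)^n$.

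Let $T_j$ be the tension of link $j$. Put $F_j=T_jq_j$ for $1\le j\le n$, and put $F_0=fRe_3$ and $F_{n+1}=0$. Then

$$m_j\ddot x_j=m_jge_3-F_j+F_{j+1},\qquad 0\le j\le n,\tag{1}$$

$$\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M,\tag{2}$$

where $\hat\Omega v=\Omega\times v$. Eliminating the tensions gives the Euler–Lagrange equations of [1] without disturbances. As in [1], contact between links is not modeled.

A *motion* is a smooth solution of (1), (2). It is *taut* if $f>0$ and $T_1,\dots,T_n>0$ at all times. A taut motion remains a solution when the links are replaced by strings. We write $\operatorname{dir}v=v/\|v\|$ and $c_+=\max\{c,0\}$.

### 2.2 Tails and Flatness

The *tail* $\Sigma_i$ consists of the equations (1) with $j\ge i$, where $F_i\in\mathbb R^3$ is regarded as a free input. Its state is $z_i=(x_j,\dot x_j)_{j\ge i}$. It is a smooth control-affine system. Its accelerations, and its tensions $T_j$ for $j>i$, are smooth functions of $(z_i,F_i)$. An *$i$-motion* is a smooth solution of $\Sigma_i$, and it is *taut* if $T_j>0$ for all $j>i$.

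Suppose that the input of an $i$-motion, $i\ge1$, factors smoothly as $F_i=T_iq_i$ with $\|q_i\|=1$. We can then *attach link $i$* by setting

$$x_{i-1}=x_i-l_iq_i,\qquad F_{i-1}=F_i+m_{i-1}(ge_3-\ddot x_i+l_i\ddot q_i).\tag{3}$$

This gives an $(i-1)$-motion. Similarly, suppose that a $0$-motion has $F_0=fq_0$. Any smooth $R$ with $Re_3=q_0$ then gives a motion, with $M$ defined by (2).

Starting from a payload path $y=x_n$ and $F_n=m_n(ge_3-\ddot y)$, we can apply (3) with $q_j=\operatorname{dir}F_j$ as long as $F_j\neq0$. Every taut $i$-motion arises in this way. Its state and input at time $t$ are therefore smooth functions of the jet of $y$ of order $2(n-i)+2$ at $t$, defined on an open set of jets. This is the flatness property of [3, 4]. We need the following standard consequences.

**Proposition 1.**

*(i) Let a taut $i$-motion on $[0,\tau]$ have state $z$ and input $F$. For states $p$ near $z(\tau)$, there is a smooth function $G(p,t)$ such that the input $F+G(p,\cdot)$ steers $z(0)$ to $p$. It vanishes when $p=z(\tau)$ or $t\notin[\tau/3,2\tau/3]$. The same holds for taut motions of the full system, with input $(f,M)$.*

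*(ii) Every periodic taut motion can be made locally exponentially stable by a smooth periodic state feedback.*

*(iii) For any $\tau>0$, any two taut motions on $[-1,0]$ and $[\tau,\tau+1]$ are restrictions of one taut motion on $[-1,\tau+1]$.*

*Proof.* See Appendix A.1. ∎

## 3. Shape Control for a Simplified Model

### 3.1 Control Problem Formulation

We are given desired positions of all masses as continuous functions of time. They need not satisfy any equation of motion. We seek a motion that is close to them at every instant, since this is what collision avoidance requires.

### 3.2 Links That May Push

We first allow $f$ and $T_j$ to take either sign, as the equations of [1] do. Fix a Riemannian distance on $Q$.

**Proposition 2.** *Let $n$, the masses and the lengths be arbitrary. Let $\gamma:[0,\tau]\to Q$ be continuous, with $\tau>0$, and let $z^0,z^1\in TQ$ be states over $\gamma(0)$ and $\gamma(\tau)$. For every $\delta>0$ there is a motion from $z^0$ to $z^1$, with thrust and tensions of unrestricted sign, whose configuration is within $\delta$ of $\gamma(t)$ for all $t\in[0,\tau]$.*

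*Proof.* See Appendix A.2. ∎

Hence any two states over a connected open subset of $Q$ can be joined in any time without leaving that subset. For this model, motion planning among obstacles reduces to geometry. Apart from the exact terminal state, this is the tracking property studied in [11, 12]. We prove it directly instead of checking the criteria given there.

### 3.3 Two Obstructions

Let $\langle\cdot\rangle$ denote the average over $[0,\tau]$. Let $M_{00}$ be the total mass and $x_c$ the center of mass of the whole system.

**Proposition 3.** *Consider a motion whose states at times $0$ and $\tau$ coincide.*

*(i) If $T_j\ge0$ throughout, then $q_j\cdot e_3>0$ at some time.*

*(ii) Suppose that $x_0$ stays within a distance $r_0$ of a fixed point $X_0$, and that $\langle x_c\rangle$ has horizontal distance $r_c$ from $X_0$. Then $r_0\langle|f|\rangle\ge M_{00}\,g\,r_c$.*

*Proof.* See Appendix A.3. ∎

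By (i), Proposition 2 fails for taut motions: no link can be kept pointing upward. By (ii), every method of holding the cable out sideways needs a thrust that grows as the tolerance shrinks.

## 4. Shape Control for a Cable That Can Only Pull

### 4.1 Controller Design

We outline the construction before stating the result. Links are attached one at a time, starting at the payload. Each oscillates much faster than the one before it.

Suppose that a taut $i$-motion has been built, and let $a=q_{i+1}$. Its input $F_i$ may point in any direction. We would like the next link to have a nonnegative component along a vector $w$ that reduces the accumulated position error.

We therefore add to $F_i$ a fast oscillation with zero mean, perpendicular to $a$. However large this oscillation is, it leaves all lower tensions almost unchanged when it is fast enough. It lets the new link $b=q_i$ swing along an arc of the great circle $a^\perp$, centered on the projection of $w$. An arc slightly longer than a half circle can transmit any average force. This gives $b\cdot w\ge0$, up to a small error.

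That alone gives no progress, because every link might be at the end of its arc at the same moment. The remedy lies in the timing of the swing. By (3), the force required from link $i-1$ is dominated by $\ddot b$. We time the swing so that, away from the center of the arc, $\ddot b$ is almost tangent to the arc and points toward its center. Call this tangent direction $D$. Link $i-1$ then needs only a shorter arc, on which $q_{i-1}\cdot w\ge D\cdot w$. Since $a,b,D$ are orthonormal, we obtain, up to small errors,

$$(q_{i+1}+q_i+q_{i-1})\cdot w\ \ge\ |a\cdot w|+|b\cdot w|+|D\cdot w|\ \ge\ \|w\|.$$

Thus any three consecutive links advance by one link length in the chosen direction, at every instant.

### 4.2 Error and Stability Analysis

**Proposition 4 (main result).** *Let $n\ge1$ and the masses be arbitrary, and let $l_1=\dots=l_n=l$. Let $X_0,\dots,X_n:\mathbb R\to\mathbb R^3$ be continuous and $\tau$-periodic. Suppose that, for some $0\le\theta<1/3$,*

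$$\|X_j(t)-X_{j-1}(t)\|\le\theta l\qquad\text{for all } t \text{ and } 1\le j\le n.\tag{4}$$

*Then, for every $\delta>0$, there is a $\tau$-periodic taut motion such that, for all $t$ and $j$,*

$$\|x_j(t)-X_j(t)\|<\frac{100\,l}{(1-3\theta)^{3/2}},\qquad \|x_n(t)-X_n(t)\|<\delta.\tag{5}$$

*A smooth periodic feedback makes this motion locally exponentially stable. Closed-loop solutions that start sufficiently close to it remain taut and satisfy (5) at all later times.*

*Proof.* See Appendix A.4. ∎

A reference on a finite time interval is covered, because it can be extended periodically by reflection in time. By Proposition 1(iii), the motion can be reached from the hanging equilibrium through a taut transition, during which (5) is not claimed.

The order of the bound in $l$ is optimal. Neighboring masses are $l$ apart and their targets are less than $l/3$ apart, so one of the two errors exceeds $l/3$. The constant has not been optimized, and the first bound in (5) is informative only for large $n$.

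Now fix the total length $L$ and let $l=L/n$. Let $X(s,t)$, $0\le s\le L$, be any continuous time-periodic curve that is $\theta$-Lipschitz in $s$, with $\theta<1/3$. Proposition 4, applied to $X_j=X(jl,\cdot)$, shows that $X$ is a uniform limit of taut motions, with error $O(1/n)$. The uniform limits of the model as $n\to\infty$ therefore obey no equation of motion, even when no link is ever compressed.

## 5. Example

The same construction gives an explicit result for short chains.

**Proposition 5.** *Let the links have equal length $l$ and arbitrary masses. For any unit vector $d$, point $X_n$ and $\delta>0$, there is a periodic taut motion such that, at all times,*

$$\|x_n-X_n\|<\delta,\qquad (x_n-x_0)\cdot d\ \ge\ \Big\lfloor\frac{n+1}{3}\Big\rfloor\, l-\delta .$$

*Proof.* See Appendix A.5. ∎

With $d=-e_3$, this is a form of the Indian rope trick. The payload stays almost still above the quadrotor indefinitely, supported only by links in tension. In [9], by contrast, the links must carry compression.

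Two links suffice to keep the payload a height $l-\delta$ above the quadrotor, and Proposition 3(i) shows that two links cannot maintain the height $l$ in a periodic taut motion. For the five links of length $0.1\,\mathrm m$ simulated in [1], any height below $0.2\,\mathrm m$ can be maintained.

## 6. Conclusions

With inputs of unrestricted size, one quadrotor can control the entire shape of a multi-link cable. If the links may push, every continuous path can be followed with arbitrary accuracy. If equal links can only pull, every continuous periodic motion satisfying (4) can be followed with an error of the order of one link length.

We do not know whether $1/3$ can be replaced by the geometric limit $1$. We have not bounded the inputs from above or estimated the region of attraction. We make no claim about smooth solutions of the continuum string equation.

## Appendix

For unit vectors $a\ne-b$, let $\operatorname{rot}(a,b)$ be the rotation about $a\times b$ that takes $a$ to $b$. It is smooth in $(a,b)$, and $\operatorname{rot}(a,a)=I$.

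We use Brouwer's theorem in the following form.

**(B)** Let $E$ be a continuous map on the closed Euclidean ball with center $p_0$ and radius $r$, and suppose that $\|E(p)-p\|\le r$ on this ball. Then $E(p)=p_0$ for some $p$ in the ball.

Indeed, the map $p\mapsto p_0+p-E(p)$ has a fixed point.

### A.1 Proof for Proposition 1

**a) Local Steering.** Let $y$ be the given payload path. Let $y^p$ be the payload path of the solution that has the given input and ends at $p$. It is smooth in $(p,t)$, and this solution is taut for $p$ near $z(\tau)$.

Choose a smooth function $\chi$ that equals $0$ on $[0,\tau/3]$ and $1$ on $[2\tau/3,\tau]$. For $p$ near $z(\tau)$, the path $y+\chi(y^p-y)$ generates a taut $i$-motion by flatness. This $i$-motion equals the given one on the first third of the interval, and it equals the solution ending at $p$ on the last third. Define $G$ to be its input minus $F$.

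For the full system, let $R^p$ be the attitude of the solution ending at $p$, and put $\bar R=\exp(\chi\log(R^pR^T))R$. Let $\bar F_0\ne0$ be the force generated by the interpolated payload path. Use the thrust $\|\bar F_0\|$ and the attitude $\operatorname{rot}(\bar Re_3,\operatorname{dir}\bar F_0)\bar R$.

**b) Stabilization.** The manifold $TQ$ is orientable, so it has a smooth periodic frame along the motion. The exponential map of a Riemannian metric then gives periodic error coordinates $\tilde z$, in which

$$\dot{\tilde z}=\mathcal A(t)\tilde z+\mathcal B(t)\tilde u+O(\|\tilde z\|^2+\|\tilde u\|^2).$$

Here $\tilde u$ is the deviation of the input. Differentiating (i) with respect to $p$ shows that $(\mathcal A,\mathcal B)$ is controllable over one period. For such a periodic pair, the Riccati equation

$$-\dot P=\mathcal A^TP+P\mathcal A-P\mathcal B\mathcal B^TP+I$$

has a periodic positive definite solution [15]. With $\tilde u=-\mathcal B^TP\tilde z$, the derivative of $\tilde z^TP\tilde z$ is at most $-\|\tilde z\|^2+O(\|\tilde z\|^3)$. This proves (ii).

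**c) Joining.** Extend the two payload paths to one smooth path $y$. For small $\kappa>0$, it generates nonzero forces $F_n,\dots,F_0$ outside $I=(\kappa,\tau-\kappa)$. Choose a smooth $\chi\ge0$ that is positive exactly on $I$. Consider $y_\Pi=y+\chi\Pi$, where $\Pi$ is an $\mathbb R^3$-valued polynomial of degree at most $2n+2$. For each $t\in I$, the map from $\Pi$ to the jet of $y_\Pi$ of order $2n+2$ at $t$ is an affine isomorphism.

Consider the open set of pairs $(t,\Pi)$, $t\in I$, where $F_n,\dots,F_{j+1}$ are nonzero. On this set the map $(t,\Pi)\mapsto F_j$ is a submersion. To see this, note that $y_\Pi$ generates a taut $j$-motion near $t$. Add a small constant $v$ to its input, keeping its state at time $t$. The jet of the new payload path depends smoothly on $v$ and generates the force $F_j+v$.

The zero set of $F_j$ therefore has codimension three, and its projection to the space of polynomials has measure zero. Hence, for almost every $\Pi$, none of $F_n,\dots,F_0$ vanishes. Finally, lift $\operatorname{dir}F_0$ to a smooth attitude and interpolate the yaw angle to match the two given attitudes. ∎

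### A.2 Proof for Proposition 2

**a) Averaging.** Consider a smooth system $\dot z=A(z)+B(z)u$, embedded in a Euclidean space, with a solution $\bar z$ for a smooth input $\bar u$. For another input $u$ and the same initial state,

$$z-\bar z=\int_0^t\big[A(z)-A(\bar z)+(B(z)-B(\bar z))u\big]+\int_0^tB(\bar z)(u-\bar u).$$

Integrate the last term by parts and apply Gronwall's inequality. It follows that $z\to\bar z$ uniformly whenever $u$ stays bounded and $\int_0^t(u-\bar u)\to0$ uniformly. The convergence is also uniform over compact smooth families of pairs $(\bar z,\bar u)$.

**b) Induction on the Links.** Take a small closed coordinate ball centered at $z^1$. For $p$ in this ball, choose curves $\gamma^p$ within $\delta/2$ of $\gamma$, smooth in $(p,t)$, with initial state $z^0$ and terminal state $p$. Denote their components by $x_j^p$, $q_j^p$ and $R^p$, and put $q_0^p=R^pe_3$.

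We claim that, for each $i$, there are families of $i$-motions, smooth in $(p,t)$, that start exactly at the state specified by $z^0$. Their positions and terminal states can be made arbitrarily close to those of $\gamma^p$, uniformly in $p$. For $i=n$, take $x_n=x_n^p$.

Given such a family for $i$, with input $F_i$, replace the input by

$$\tilde F_i=\frac{\cos Nt}{\kappa}\big(q_i^p+2\kappa\chi(t)\cos Nt\;F_i\big)=\chi F_i+\chi F_i\cos2Nt+\frac{\cos Nt}{\kappa}\,q_i^p .$$

Here $\chi$ is smooth, satisfies $0\le\chi\le1$, and vanishes near both endpoints.

First choose $\kappa$ small. Then $q_i=\operatorname{dir}(q_i^p+2\kappa\chi\cos Nt\,F_i)$ is as close to $q_i^p$ as desired, for all $N$ and $\chi$, and it equals $q_i^p$ near the endpoints. Next choose $\chi$ close to $1$ in $L^1$, and finally choose $N$ large. By a), applied twice, the state of $\Sigma_i$ changes arbitrarily little.

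The input $\tilde F_i$ is a smooth scalar multiple of $q_i$. If $i\ge1$, attaching link $i$ proves the claim for $i-1$. If $i=0$, the attitude $R=\operatorname{rot}(q_0^p,q_0)R^p$ gives a family of motions of the full system.

**c) Exact Terminal State.** These motions start at $z^0$ and can be kept within $\delta$ of $\gamma$. Their terminal state $E(p)$ is continuous in $p$ and uniformly as close to $p$ as desired. By (B), one of them ends at $z^1$. ∎

### A.3 Proof for Proposition 3

Summing (1) over the masses $j,\dots,n$ and averaging gives $\langle T_jq_j\rangle=\sum_{k\ge j}m_kge_3$. This proves (i).

For (ii), let $H=\sum_jm_j(x_j-X_0)\times\dot x_j$. Since $F_j$ is parallel to $x_j-x_{j-1}$ for $j\ge1$,

$$\dot H=M_{00}g\,(x_c-X_0)\times e_3-(x_0-X_0)\times F_0 .$$

The average of $\dot H$ is zero, and $\|F_0\|=|f|$. The inequality follows. ∎

### A.4 Proof for Proposition 4

All functions of $t$ below are $\tau$-periodic, and all functions of the fast phase $\sigma$ are $1$-periodic. The frequency $N$ is a positive integer multiple of $1/\tau$. To treat the first step like the others, let $q_{n+1}$ be any constant unit vector.

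#### a) Oscillations That Preserve the Tensions

**Lemma 1.** *Let a periodic taut $i$-motion be given, where $0\le i\le n$, and put $a=q_{i+1}$. Let $\Gamma(t,\sigma)$ be smooth, with*

$$\int_0^1\Gamma\,d\sigma=F_i,\qquad(\Gamma-F_i)\cdot a=0 .$$

*For large $N$ there are periodic taut $i$-motions whose states converge uniformly to the given state as $N\to\infty$, and whose inputs satisfy*

$$N^{-k}\frac{d^k}{dt^k}\big[\tilde F_i(t)-\Gamma(t,Nt)\big]\to0\quad\text{uniformly},\qquad k=0,1,2.\tag{6}$$

*Proof.* Let $W(t,\sigma)$ be the periodic solution of $m_il\,W_{\sigma\sigma}=\Gamma-F_i$ with zero mean in $\sigma$. Then $W\cdot a=0$. If $i=n$, the path $\tilde x_n=x_n-lN^{-2}W(t,Nt)$ has the required properties.

Let $i<n$. Apply Proposition 1(i) to the tail $\Sigma_{i+1}$. Drive this tail from its original initial state $p_0$ with the input

$$\tilde F_{i+1}=T_{i+1}\big(a+N^{-2}W(t,Nt)\big)+G(p,t).$$

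The terminal state $E_N(p)$ converges to $p$ uniformly on a small ball about $p_0$. By (B), there are points $p_N$ with $E_N(p_N)=p_0$, and necessarily $p_N\to p_0$. Take $p=p_N$. The function $G(p_N,\cdot)$ extends smoothly and periodically, and it tends to zero with all its derivatives.

We obtain periodic $(i+1)$-motions whose inputs converge uniformly to $F_{i+1}$. Their states, accelerations and tensions therefore converge uniformly too. For large $N$ they are taut, and $\tilde F_{i+1}\ne0$.

Attach link $i+1$ along $\tilde a=\operatorname{dir}\tilde F_{i+1}$. This gives a taut $i$-motion, and $\tilde a\to a$ in $C^1$. The differential of $\operatorname{dir}$ at $a$ is the identity on $a^\perp$, so

$$\ddot{\tilde a}=\ddot a+W_{\sigma\sigma}(t,Nt)+o(1).$$

Now (3) gives (6) for $k=0$.

Call a sequence of functions *tame* if its $k$-th derivative is $O(N^k)$ for every $k\ge0$. A smooth function of tame sequences is tame, provided that their values stay in a compact subset of its domain. The sequence $\tilde F_{i+1}$ and its first two derivatives are tame. Differentiating the state equation repeatedly shows that $\tilde z_{i+1}$ is tame. By (3), the difference $\Delta=\tilde F_i-\Gamma(t,Nt)$ is then tame.

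We have shown that $\|\Delta\|_\infty\to0$. Apply Landau's inequality $\|\dot v\|_\infty^2\le4\|v\|_\infty\|\ddot v\|_\infty$ to the components of $\Delta$, and then to those of $\dot\Delta$. This gives (6) for $k=1,2$. ∎

#### b) Swinging One Link

Let $F$, $a$ and $w$ be vector-valued functions of $t$. We call a continuous function $h\ge0$ an *$\eta$-reserve for $(F,a,w)$* if, at every time when $h>0$,

$$F\ne0,\qquad|F\cdot a|\le\eta\|F\|,\qquad F\cdot w\ge h\|F\|.\tag{7}$$

A reserve records how favorably the required force already points. The function $h=0$ is always a reserve.

**Lemma 2.** *For $0<\varepsilon\le1/10$ and $\eta'>0$, there is a number $\eta=\eta(\varepsilon,\eta')\in(0,\varepsilon]$ with the following property.*

*Let a periodic taut $i$-motion be given, and put $a=q_{i+1}$. Let $w$ be smooth, with $\|w\|\le1$ and $w\times a\ne0$ at all times. Let $h$ be an $\eta$-reserve for $(F_i,a,w)$. Then there is a periodic taut $i$-motion whose positions are as close as desired to the given ones, and whose input $\tilde F_i$ never vanishes.*

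*If $i\ge1$, it can be chosen so that, after link $i$ is attached along $b=\operatorname{dir}\tilde F_i$, there is an $\eta'$-reserve $h'$ for $(F_{i-1},b,w)$ with*

$$b\cdot w\ge h-4\varepsilon,\qquad b\cdot w+h'\ge\|w\times a\|-6\varepsilon.\tag{8}$$

*Proof.* Put $\zeta=\min\{\varepsilon,\eta'\}/5$ and $K=4/(\varepsilon\zeta)$.

*Step 1: the timing.* Consider the solution of

$$\psi''=-K\psi(1+\psi'^2),\qquad\psi(0)=1,\quad\psi'(0)=0.$$

It satisfies $\log(1+\psi'^2)+K\psi^2=K$, so it is periodic with range $[-1,1]$. Rescale its argument so that the period is $1$. Wherever $\psi\ne0$, we still have

$$\psi\psi''<0,\qquad|\psi''|\ge K|\psi|\psi'^2.\tag{9}$$

For an amplitude $\Phi$, define the swing $B_\Phi(\sigma)=(\cos\Phi\psi(\sigma),\,\sin\Phi\psi(\sigma))\in\mathbb R^2$.

*Step 2: the weights.* Let $\mathcal K$ be the compact set of pairs $(\Phi,v)\in[\varepsilon,\pi/2+2\varepsilon]\times\mathbb R^2$ with $\|v\|\le1$ that satisfy at least one of the following conditions:

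- $\Phi\ge\pi/2+\varepsilon$;
- $\|v\|\ge1/2$ and $|\arg v|\le\Phi-\varepsilon$.

We claim that there is a smooth function $r(\Phi,v,\sigma)>0$, defined for $(\Phi,v)$ near $\mathcal K$, such that

$$\int_0^1r\,B_\Phi\,d\sigma=v.\tag{10}$$

Fix $(\Phi,v)\in\mathcal K$. In both cases, $v$ is interior to the convex cone generated by the arc traced by $B_\Phi$. The integrals $\int rB_\Phi\,d\sigma$, with $r$ smooth and positive, form a convex cone. Concentrating $r$ near a point shows that the closure of this cone contains the arc. A convex set in $\mathbb R^2$ contains the interior of its closure, so some $r_0>0$ satisfies (10).

For nearby parameters, take $r=r_0+c\cdot B_\Phi$ and solve (10) for $c\in\mathbb R^2$. This is possible because $\int B_\Phi B_\Phi^T\,d\sigma$ is invertible. Positivity and (10) are convex conditions on $r$, so a partition of unity in $(\Phi,v)$ proves the claim. The function $r$ depends only on $\varepsilon$ and $\eta'$.

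*Step 3: the loop.* Let $0<\eta\le\varepsilon$; its value is fixed in Step 4. Put

$$S=\|w\times a\|,\qquad\nu=\frac{w-(w\cdot a)a}{S},\qquad\mu=a\times\nu.$$

Then $w\cdot\nu=S\in(0,1]$ and $w\cdot\mu=0$. Identify $\mathbb R^2$ with $a^\perp$ through the frame $(\nu,\mu)$. Write $F_i=\lambda a+u$ with $u\perp a$, and let $\bar h=(h-\varepsilon)_+$.

Wherever $h\ge\varepsilon$, condition (7) gives

$$\|u\|\ge\tfrac{\sqrt3}{2}\|F_i\|>0,\qquad S\,u\cdot\nu\ge(h-\eta)\|F_i\|\ge\bar h\|u\|.$$

Hence $\bar h\le S$ at all times, and $\Phi_0=\arccos(\bar h/S)$ is continuous. Wherever $h\ge\varepsilon$, we have $|\arg u|\le\Phi_0$. Elsewhere $\Phi_0=\pi/2$. Choose a smooth function $\Phi(t)$ with

$$\Phi_0+\varepsilon\le\Phi\le\Phi_0+2\varepsilon.$$

By compactness, there is a constant $c_0>0$ with $c_0\le\|F_i\|$ wherever $h\ge\varepsilon$. Put

$$\rho=\big(\|u\|^2+\lambda^2/\eta^2+c_0^2\big)^{1/2}.$$

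Then $\|u\|\le\rho$ and $|\lambda|\le\eta\rho$ at all times. Wherever $h\ge\varepsilon$, we also have $\rho\le\sqrt3\|F_i\|\le2\|u\|$. Thus $(\Phi,u/\rho)\in\mathcal K$ at all times.

Write $\varphi(t,\sigma)=\Phi(t)\psi(\sigma)$ and $B=\cos\varphi\,\nu+\sin\varphi\,\mu$, and define

$$\Gamma(t,\sigma)=\lambda a+\rho\,r(\Phi,u/\rho,\sigma)\,B.$$

This loop never vanishes, and by (10) it satisfies the hypotheses of Lemma 1. Its direction is

$$\beta=\operatorname{dir}\Gamma=\operatorname{dir}\Big(B+\frac{\lambda}{\rho\, r}\,a\Big).$$

In the frame $(\nu,\mu,a)$, this is a fixed smooth function of $\sigma$, of $(\Phi,u/\rho)\in\mathcal K$ and of $\lambda/\rho\in[-\eta,\eta]$. It equals $B$ when $\lambda=0$. Therefore

$$\|\beta-B\|+\|\beta_{\sigma\sigma}-B_{\sigma\sigma}\|\le C_1\eta,\tag{11}$$

where $C_1$ depends only on $\varepsilon$ and $\eta'$.

*Step 4: the acceleration of the swing.* With $B^\perp=-\sin\varphi\,\nu+\cos\varphi\,\mu$, we have

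$$B_{\sigma\sigma}=\varphi_{\sigma\sigma}B^\perp-\varphi_\sigma^2B.$$

Consider the points where $|\varphi|\ge\varepsilon$. Since $\Phi\le2$, we have $|\psi|\ge\varepsilon/2$ there. By (9) and $\Phi\ge\varepsilon$,

$$|\varphi_{\sigma\sigma}|\ge c_1>0,\qquad\frac{\varphi_\sigma^2}{|\varphi_{\sigma\sigma}|}=\frac{\Phi\psi'^2}{|\psi''|}\le\frac{4}{K\varepsilon}=\zeta,$$

where $c_1$ depends only on $\varepsilon$ and $\eta'$. So $\operatorname{dir}B_{\sigma\sigma}$ is within $\zeta$ of $D=-\operatorname{sgn}(\varphi)B^\perp$. This vector satisfies

$$D\cdot B=0,\qquad D\cdot w=S|\sin\varphi|.\tag{12}$$

Using (11), fix $\eta$ so small that $\|\beta-B\|\le\zeta$ everywhere, and that

$$\|\beta_{\sigma\sigma}\|\ge c_1/2,\qquad\|\operatorname{dir}\beta_{\sigma\sigma}-D\|\le2\zeta\qquad\text{wherever }|\varphi|\ge\varepsilon.$$

This choice depends only on $\varepsilon$ and $\eta'$, and not on the given motion.

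*Step 5: the new reserve.* Apply Lemma 1 to $\Gamma$. For large $N$, the input $\tilde F_i$ never vanishes, which completes the case $i=0$.

Let $i\ge1$, and evaluate all functions of $\sigma$ at $\sigma=Nt$. By (6) and the chain rule, $b=\beta+o(1)$ and $N^{-2}\ddot b=\beta_{\sigma\sigma}+o(1)$. The input and the accelerations of the new $i$-motion are bounded independently of $N$. Hence (3) gives

$$\frac{F_{i-1}}{m_{i-1}lN^2}=\beta_{\sigma\sigma}+o(1).$$

For large $N$, it follows that $\|b-B\|\le2\zeta$ at all times. It also follows that $F_{i-1}\ne0$ and $\|\operatorname{dir}F_{i-1}-D\|\le3\zeta$ whenever $|\varphi|\ge\varepsilon$.

Define $h'=(S|\sin\varphi|-\varepsilon)_+$. If $h'>0$, then $|\varphi|>\varepsilon$, and (12) gives

$$|\operatorname{dir}F_{i-1}\cdot b|\le5\zeta\le\eta',\qquad\operatorname{dir}F_{i-1}\cdot w\ge S|\sin\varphi|-3\zeta\ge h'.$$

Thus $h'$ is an $\eta'$-reserve.

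Finally, we have $b\cdot w\ge S\cos\varphi-\varepsilon$ and

$$S\cos\varphi\ge S\cos\Phi\ge\bar h-2\varepsilon.$$

Since $\bar h\ge h-\varepsilon$, the first inequality in (8) follows. Since $\bar h\ge0$, we also have $S\cos\varphi\ge S|\cos\varphi|-4\varepsilon$. Therefore

$$b\cdot w+h'\ge S|\cos\varphi|+S|\sin\varphi|-6\varepsilon\ge S-6\varepsilon.\qquad∎$$

#### c) Induction Along the Cable

We may assume that $\delta\le l$. Fix $0<\varepsilon\le1/10$. Let $V:\mathbb R^3\to\mathbb R$ be a smooth function with $\|\nabla V\|\le1$ whose gradient is $(\varepsilon/l)$-Lipschitz. Both are specified in e).

Let $\xi_j=x_j-X_j$ be the position error, and write $\nabla V_j=\nabla V(\xi_j)$. By (4),

$$\xi_{j-1}=\xi_j-lq_j+(X_j-X_{j-1}),\qquad\|\xi_{j-1}-\xi_j\|\le\tfrac43l.\tag{13}$$

Before constructing any motion, put $\eta_{-1}=1$ and $\eta_i=\eta(\varepsilon,\eta_{i-1})$ for $0\le i\le n$.

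Start with a smooth periodic path $x_n$ within $\delta/2$ of $X_n$. It defines a taut $n$-motion. For $i=n,n-1,\dots,0$, apply Lemma 2 to the current $i$-motion, with $\eta'=\eta_{i-1}$ and with the functions $w_i$, $h_i$ chosen below. For $i\ge1$, attach link $i$, and denote the outputs of the lemma by $b_i$ and $h_i'$. Notice that the vector $a$ at step $i<n$ is exactly $b_{i+1}$.

We require each step to move the existing masses by at most $\min\{\delta,\varepsilon l\}/(4n+4)$. In the final motion we then have

$$\|\xi_n\|<\delta,\qquad\|q_i-b_i\|\le\varepsilon.\tag{14}$$

*Choice of $w_i$.* Take a smooth $w$ with $\|w\|<1$ and $\|w-\nabla V_i\|<\varepsilon/6$, for the current position $x_i$. The set $\{c\,a(t)-w(t):c,t\in\mathbb R\}$ has measure zero in $\mathbb R^3$. Adding to $w$ a small constant vector outside this set gives a function $w_i$ with $w_i\times a\ne0$ that satisfies the same two bounds.

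Later steps change $\nabla V_i$ by at most $\varepsilon^2/4$. Together with (13), this shows that at the present stage and at all later stages,

$$\|w_i-\nabla V_i\|\le\varepsilon/3,\qquad\|w_i-w_{i+1}\|\le2\varepsilon\quad(i<n).\tag{15}$$

The first of these bounds also holds for $i=n$.

*Choice of $h_i$.* Take $h_n=0$, and take $h_i=(h_{i+1}'-2\varepsilon)_+$ for $i<n$. The function $h_{i+1}'$ is an $\eta_i$-reserve for $(F_i,b_{i+1},w_{i+1})$. By (15), $h_i$ is then an $\eta_i$-reserve for $(F_i,b_{i+1},w_i)$, as the lemma requires.

After step $0$, we have a periodic taut $0$-motion with $F_0\ne0$. Put $f=\|F_0\|$ and $q_0=\operatorname{dir}F_0$. Since $q_0$ is a smooth curve, some constant unit vector $c$ is never parallel to it. Let $R$ have first column $\operatorname{dir}(c\times q_0)$ and third column $q_0$. This gives a periodic taut motion of the full system.

#### d) Three Consecutive Links

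Let $2\le i\le n-1$. By (8), $b_{i+1}\cdot w_{i+1}\ge-4\varepsilon$, so this number is at least its absolute value minus $8\varepsilon$. Using (8), (15) and the definition of $h_{i-1}$, we obtain

$$\begin{aligned}
b_{i+1}\cdot w_{i+1}&\ge|b_{i+1}\cdot w_i|-10\varepsilon,\\
b_i\cdot w_i&\ge\|b_{i+1}\times w_i\|-h_i'-6\varepsilon,\\
b_{i-1}\cdot w_{i-1}&\ge h_i'-6\varepsilon.
\end{aligned}\tag{16}$$

The sum of the right-hand sides is at least $\|w_i\|-22\varepsilon\ge\|\nabla V_{i+1}\|-25\varepsilon$. By (14) and (15), the final motion satisfies

$$q_k\cdot\nabla V_k\ge b_k\cdot w_k-\tfrac43\varepsilon.\tag{17}$$

Therefore, at every instant and for $3\le j\le n$,

$$\sum_{k=j-2}^{j}q_k\cdot\nabla V_k\ \ge\ \|\nabla V_j\|-29\varepsilon.\tag{18}$$

#### e) Lyapunov Function Along the Cable

Put

$$\alpha=1-3\theta,\qquad\varepsilon=\frac{\alpha}{64},\qquad V(\xi)=\sqrt{\|\xi\|^2+(l/\varepsilon)^2}.$$

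This function has the properties required in c). It also satisfies

$$\|\nabla V\|\ge\|\nabla V\|^2=1-\frac{(l/\varepsilon)^2}{V^2}.$$

Fix a time $t$. By (4), (13) and Taylor's formula,

$$V(\xi_{k-1})\le V(\xi_k)+l\,(\theta+\varepsilon-q_k\cdot\nabla V_k).$$

Add three of these inequalities and use (18). For $3\le j\le n$, this gives

$$V(\xi_{j-3})-V(\xi_j)\ \le\ l\,\big(3\theta+32\varepsilon-\|\nabla V_j\|\big)\ \le\ l\left(\frac{(l/\varepsilon)^2}{V(\xi_j)^2}-\frac\alpha2\right).$$

The right-hand side is always at most $l$. It is nonpositive when $V(\xi_j)\ge V_*$, where

$$V_*=\frac l\varepsilon\sqrt{\frac2\alpha}=64\sqrt2\;l\,\alpha^{-3/2}.$$

Since $V(\xi_n)\le l/\varepsilon+l\le V_*+l$, induction gives $V(\xi_j)\le V_*+l$ for $j=n,n-3,n-6,\dots$. Every other index is at most two steps from one of these. By (13), for all $j$,

$$\|\xi_j\|\le V_*+4l\le95\,l\,\alpha^{-3/2}.$$

Together with (14), this proves (5).

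Proposition 1(ii) provides the feedback. The inequalities (5), $f>0$ and $T_j>0$ are strict along a periodic motion, and in closed loop they involve continuous periodic functions of time and state. They therefore hold for all solutions that start sufficiently close to the motion. ∎

### A.5 Proof for Proposition 5

Carry out parts c) and d) of Appendix A.4 with $X_j\equiv X_n$, with $V(\xi)=d\cdot\xi$, and with $q_{n+1}\perp d$. Then $\nabla V_j=d$.

By (8) and (17), every link satisfies $q_k\cdot d\ge-6\varepsilon$. By (18), any three consecutive links contribute at least $1-29\varepsilon$ to $\sum_kq_k\cdot d$.

If $n\ge2$, the last two inequalities in (16) also hold for $i=n$, with $q_{n+1}$ in place of $b_{n+1}$. Since $\|q_{n+1}\times w_n\|\ge1-\varepsilon/3$, they give, with (17),

$$(q_n+q_{n-1})\cdot d\ge1-16\varepsilon.$$

Group the remaining links into consecutive triples, with at most two links left over. For every $n\ge1$, we obtain

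$$(x_n-x_0)\cdot d=l\sum_{k=1}^nq_k\cdot d\ \ge\ \Big\lfloor\frac{n+1}{3}\Big\rfloor l-10n\varepsilon l.$$

It suffices to choose $\varepsilon\le\min\{1/10,\ \delta/(10nl)\}$. ∎

## References

[1] F. A. Goodarzi, D. Lee, and T. Lee, "Geometric control of a quadrotor UAV transporting a payload connected via flexible cable," arXiv:1407.8164, 2014.

[2] T. Lee, M. Leok, and N. H. McClamroch, "Dynamics and control of a chain pendulum on a cart," *Proc. IEEE Conference on Decision and Control*, 2012.

[3] R. M. Murray, "Trajectory generation for a towed cable system using differential flatness," *Proc. IFAC World Congress*, pp. 395–400, 1996.

[4] P. Kotaru, G. Wu, and K. Sreenath, "Differential-flatness and control of quadrotor(s) with a payload suspended through flexible cable(s)," arXiv:1711.04895, 2017.

[5] N. Petit and P. Rouchon, "Flatness of heavy chain systems," *SIAM J. Control Optim.*, vol. 40, pp. 475–495, 2001.

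[6] M. Krstic, "The heavy chain PDE: rapid stabilization by backstepping," arXiv:2609.14947, 2026.

[7] Y. Shen, A. Franchi, and C. Gabellieri, "Aerial robots carrying flexible cables: dynamic shape optimal control via spectral method model," arXiv:2403.17565, 2024.

[8] A. Rapuano, Y. Shen, F. Califano, C. Gabellieri, and A. Franchi, "Nonlinear predictive control of the continuum and hybrid dynamics of a suspended deformable cable for aerial pick and place," arXiv:2602.17199, 2026.

[9] D. J. Acheson, "A pendulum theorem," *Proc. R. Soc. Lond. A*, vol. 443, pp. 239–245, 1993.

[10] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing controls in classical mechanics," *Arch. Ration. Mech. Anal.*, vol. 196, 2010.

[11] F. Bullo and A. D. Lewis, *Geometric Control of Mechanical Systems*, Springer, 2005.

[12] M. Barbero-Liñán and M. Sigalotti, "New high order sufficient conditions for configuration tracking," arXiv:1501.04026, 2015.

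[13] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, pp. 383–396, 1954.

[14] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[15] R. E. Kalman, "Contributions to the theory of optimal control," *Bol. Soc. Mat. Mexicana*, vol. 5, pp. 102–119, 1960.
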